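# Tensor Decomposition with Nonnegative Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $r$-dimensional tensor $A$ is within $\epsilon\|A\|_F$, in spectral norm, of a sum of $1/\epsilon^2$ rank-1 tensors. The tensors to which this fact is applied are usually nonnegative, but the rank-1 terms have both signs. We determine the cost of keeping the terms nonnegative. For each fixed $r\ge 2$ and small $\epsilon$, the worst-case number of nonnegative terms needed for a nonnegative tensor is $\exp(\Theta(\epsilon^{-2+2/r}))$. The upper bound does not depend on the size of the tensor and assumes no density condition. The lower bound already holds for dense symmetric 0-1 tensors. The main step is an inequality which finds nonnegative test vectors for any tensor of small nuclear norm and large positive part. We also obtain nonnegative decompositions of core-dense hypergraphs. For $r\ge3$, their size is optimal up to a constant in the exponent, in both the accuracy and the core-strength, when the error is measured on all real test vectors.

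## 1 Introduction

Low-rank approximation replaces a large array of weights by a few simple pieces. For $r$-dimensional arrays, or tensors, the pieces are the rank-1 tensors $x^{(1)}\otimes\dots\otimes x^{(r)}$. We view a tensor $A$ with index set $V_1\times\dots\times V_r$ as an $r$-linear form, and use the Frobenius and spectral norms

$$\|A\|_F=\Big(\sum A_{i_1,\dots,i_r}^2\Big)^{1/2},\qquad \|A\|_2=\max_{|x^{(1)}|=\dots=|x^{(r)}|=1}A(x^{(1)},\dots,x^{(r)}).$$

The number $r\ge2$ is fixed throughout. All constants, including those implied by $\lesssim$ and $\gtrsim$, are positive and depend only on $r$.

Fernandez de la Vega, Kannan, Karpinski and Vempala [FKKV05] showed that for every $A$ there are $k\le1/\epsilon^2$ rank-1 tensors with

$$\|A-(B_1+\dots+B_k)\|_2\le\epsilon\|A\|_F. \tag{1}$$

They used this to give approximation schemes for weighted constraint satisfaction problems. In that application $A$ is nonnegative, so up to scaling it is a probability distribution on $r$-tuples. The terms $B_t$ have entries of both signs. If they were nonnegative, (1) would approximate the distribution by a mixture of $k$ product distributions. How large must $k$ then be? Our two main results answer this question.

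**Theorem 1.** *For any nonnegative $r$-dimensional tensor $A$ and any $0<\epsilon\le1$, there are nonnegative rank-1 tensors $B_1,\dots,B_k$ satisfying (1), with*
$$k\le\exp\big(C\epsilon^{-2+2/r}\big).$$

**Theorem 2.** *There are constants $c,\epsilon_0$ with the following property. For any $0<\epsilon\le\epsilon_0$, there is a symmetric $r$-dimensional 0-1 tensor $A$, with at least a quarter of its entries equal to 1, for which (1) with nonnegative rank-1 terms requires*
$$k\ge\exp\big(c\epsilon^{-2+2/r}\big).$$

The bound for signed terms is the same for all $r$. For nonnegative terms, $\log k$ has order $\epsilon^{-1}$ when $r=2$, order $\epsilon^{-4/3}$ when $r=3$, order $\epsilon^{-3/2}$ when $r=4$, and so on. For fixed $\epsilon$, the decomposition can be found in polynomial time (Section 3.4). We do not claim a running time polynomial in $k$.

Nonnegative low-rank approximation has been studied extensively. See [LC09] for the existence of best approximations, [DKN20] for sampling bounds in entrywise norms, and [FP12] for lower bounds. If the error in (1) were measured in the Frobenius norm, the identity matrix would rule out any bound independent of the size of $A$.

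The closest size-independent bound that we know comes from weak regularity [FK99], which has been extended to core-dense and other sparse graphs [BV19]. Averaging a dense hypergraph over a weakly regular partition gives $2^{O(1/\epsilon^2)}$ nonnegative terms, with error $\epsilon n^r$ in the cut norm. Conlon and Fox [CF12] proved that such partitions can require $2^{\Omega(1/\epsilon^2)}$ parts, even for graphs. For entries in $[0,1]$, (1) implies this cut-norm bound. Thus Theorem 1 uses fewer terms than partitions allow, for every $r$, and it holds in a stronger norm and for arbitrary weights.

We prove Theorem 1 through a dual inequality. The *nuclear norm* $\|Y\|_*$ is the least total Frobenius norm of a collection of rank-1 tensors summing to $Y$. It is dual to the spectral norm. Let $Y_+$ be the entrywise positive part of $Y$, and let

$$\mathrm{val}_+(Y)=\max\{Y(x^{(1)},\dots,x^{(r)}):\ x^{(j)}\ge0,\ |x^{(j)}|\le1\}.$$

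**Theorem 3.** *If $\|Y\|_*\le1$ and $\|Y_+\|_F\ge\epsilon>0$, then $\mathrm{val}_+(Y)\ge\exp(-C\epsilon^{-2+2/r})$.*

For matrices, this is a relative of Lovett's theorem on nearly monochromatic rectangles [L16], and a Gaussian argument in the style of Rothvoß [R14] proves it in a few lines (Section 2.1). Related reweighting arguments appear in [LRS15, BKS17]. The substance of this paper is the case $r\ge3$, where that argument fails. Section 3 gives a different proof, valid for all $r$.

Theorem 2 is proved in Section 4. The hard tensor is $r$-party set disjointness under a product distribution. Its communication complexity on a universe of size $m$ is $m^{1-1/r}$ up to logarithmic factors, as shown by Babai, Frankl and Simon [BFS86] for $r=2$ and by Dershowitz, Oshman and Roth [DOR21] in general. We take the instance from that work and prove the spectral statement directly.

Finally, we return to the weights considered in [FKKV05]. Let $A\neq0$ be a nonnegative symmetric tensor on $n$ vertices. Its node weights are $D_i=\sum_{i_2,\dots,i_r}A_{i,i_2,\dots,i_r}$, with total $W$ and average $\bar D=W/n$. Its *core-strength* is

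$$W^{r-2}\sum_{i_1,\dots,i_r}\frac{A_{i_1,\dots,i_r}^2}{\prod_j(D_{i_j}+\bar D)}.$$

This is bounded for dense hypergraphs, metrics and quasimetrics [FKKV05]. Let $\pi$ be the distribution $\pi(i)=(D_i+\bar D)/(2W)$.

**Corollary 4.** *Let $\gamma\ge1$ and $0<\epsilon\le1$. If $A$ has core-strength at most $\gamma$, there is a sum $B$ of at most $\exp(C(\gamma/\epsilon^2)^{1-1/r})$ nonnegative rank-1 tensors such that, for all real vectors $y^{(1)},\dots,y^{(r)}$,*
$$|(A-B)(y^{(1)},\dots,y^{(r)})|\le\epsilon W\prod_j\|y^{(j)}\|_{L^2(\pi)}. \tag{2}$$
*For $r\ge3$ and $\gamma$ larger than a constant, this bound is optimal up to the value of $C$.*

In particular, $B$ preserves the value of every assignment of the corresponding MAX-$r$CSP to within $\epsilon W$. The optimality statement concerns (2) for all real vectors, and not only for 0-1 vectors. The proof is in Section 5.

## 2 Duality and scaling

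We first show that it is enough to prove the dual inequality. The convex set used below is a ball of the nonnegative nuclear norm, studied for matrices in [FP12]. The last step is Maurey's sampling argument.

*Proof (of Theorem 1, from Theorem 3).* Assume $\|A\|_F=1$. Let $1/L$ be the bound of Theorem 3 at accuracy $\epsilon/2$. Let $K$ be the convex hull of the nonnegative rank-1 tensors of Frobenius norm at most $L$, including 0. By the minimax theorem,

$$\min_{B\in K}\|A-B\|_2=\max_{\|Y\|_*\le1}\big(\langle Y,A\rangle-L\,\mathrm{val}_+(Y)\big).$$

Since $A\ge0$, we have $\langle Y,A\rangle\le\|Y_+\|_F\le1$. If $\|Y_+\|_F<\epsilon/2$, the expression being maximized is at most $\epsilon/2$. Otherwise it is at most 0, by Theorem 3. So some $B\in K$ has $\|A-B\|_2\le\epsilon/2$.

This $B$ is the expectation of a random nonnegative rank-1 tensor of norm at most $L$. The average of $k$ independent samples has expected squared Frobenius distance at most $L^2/k$ from $B$. Take $k=\lceil4L^2/\epsilon^2\rceil$ and use $\|\cdot\|_2\le\|\cdot\|_F$. $\square$

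Next we scale the tensor $Y$ of Theorem 3. Adding two cancelling terms if necessary, write

$$Y=\sum_{s\ge1}\lambda_s\,u_{1,s}\otimes\dots\otimes u_{r,s},\qquad |u_{j,s}|=1,\quad\lambda_s>0,\quad\sum_{s\ge1}\lambda_s=1,$$

where the sum is finite. Define a probability distribution on $V_j$ by $\mu_j(i)=\sum_{s\ge1}\lambda_su_{j,s}(i)^2$. The tensor $Y$ vanishes at any index with $\mu_j(i)=0$, so we delete such indices. Put $f_{j,s}=u_{j,s}/\sqrt{\mu_j}$.

We write $\nu(\phi)$ for the expectation of a function $\phi$ under a distribution $\nu$. The scaling normalizes the $f_{j,s}$ in two ways:

$$\mu_j(f_{j,s}^2)=1\ \text{ for every } s,\qquad\sum_{s\ge1}\lambda_sf_{j,s}(i)^2=1\ \text{ for every } i. \tag{3}$$

Let $\mu=\mu_1\times\dots\times\mu_r$, and let

$$T(i_1,\dots,i_r)=\sum_{s\ge1}\lambda_s\prod_jf_{j,s}(i_j).$$

Then $Y=T\sqrt\mu$ entrywise. Hence $\mu(T_+^2)\ge\epsilon^2$. Also, for nonnegative functions $h_j$ on $V_j$, evaluating $Y$ at the vectors $h_j\sqrt{\mu_j}$ gives

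$$\mu\Big(T\prod_jh_j\Big)\le\mathrm{val}_+(Y)\prod_j\mu_j(h_j^2)^{1/2}. \tag{4}$$

### 2.1 The 2-dimensional case

For $r=2$, (3) gives $T(i,i')=a_i\cdot b_{i'}$ with unit vectors $a_i,b_{i'}$. Take a standard Gaussian vector $z$ and set

$$h_1(i)=e^{\sqrt t\,z\cdot a_i-t},\qquad h_2(i')=e^{\sqrt t\,z\cdot b_{i'}-t}.$$

Then $E\,h_j^2=1$ and $E\,h_1h_2=e^{tT-t}$ at every point. Averaging (4) and using $xe^{tx}\ge tx_+^2-1/t$, we get

$$\mathrm{val}_+(Y)\ge e^{-t}\mu(Te^{tT})\ge e^{-t}(t\epsilon^2-1/t).$$

The choice $t=2/\epsilon$ proves Theorem 3 for matrices.

For $r\ge3$, (3) gives no uniform bound on $T$. A reweighting can move onto a small region where terms with tiny coefficients $\lambda_s$ become dominant, with either sign. We must prevent this while choosing the weights.

## 3 Nonnegative test vectors via an extremal product measure

The plan is as follows. We fix a set $U$ on which $T\ge y>0$. We then choose a product measure $\nu$ that gives $U$ as much weight as possible, subject to two penalties. One penalizes concentration, and the other penalizes growth of the terms of $T$. Comparing $\nu$ with its perturbations shows that a distribution $F$ supported on $U$ is close to the product of its marginals, first on boxes and then on rank-1 tests. Since $T$ has mean at least $y$ under $F$, this yields a product weighting under which its mean is still positive.

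We use three exponents:

$$\alpha=\frac r{2r-2},\qquad\beta=1-\frac1{2r},\qquad\theta=\frac{r-2}{2r-3}.$$

They satisfy

$$\frac1\alpha=2-\frac2r,\qquad 0\le1-\alpha\le\theta<\frac12,\qquad\beta\theta+\frac{1-\theta}r=\frac12. \tag{5}$$

For a product distribution $\nu=\nu_1\times\dots\times\nu_r$, define

$$N(\nu)=\sum_{s\ge1}\lambda_s\prod_j\nu_j(f_{j,s}^2)^{1/2},\qquad H(\nu)=1+\sum_{s\ge1}\lambda_s\prod_j\nu_j(f_{j,s}^2)^\beta.$$

The first quantity is the one we need to control. The second will serve as the penalty.

**Lemma 5.** *For every product distribution $\nu$, we have $N(\nu)\le H(\nu)^\theta$. Moreover, with $\tau=(1-2\theta)/4>0$, there is $y>0$ such that $\delta=\mu(T\ge y)$ is positive and*
$$\epsilon\,\delta^{-\tau}\lesssim y\delta^\theta\le2.$$

*Proof.* Put $z_{j,s}=\nu_j(f_{j,s}^2)$. By (3), $\sum_{s\ge1}\lambda_sz_{j,s}=1$ for each $j$. By (5),

$$\prod_jz_{j,s}^{1/2}=\Big(\prod_jz_{j,s}^\beta\Big)^\theta\prod_jz_{j,s}^{(1-\theta)/r}.$$

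Hölder's inequality gives the first assertion.

Apply it to the point mass at a tuple $i$, and write $H(i)$ for the value of $H$ there. We get $|T(i)|\le H(i)^\theta$. The mean of $H(i)$ under $\mu$ is at most 2, by (3) and Jensen's inequality. Hence $y\,\mu(T\ge y)^\theta\le2$ whenever $y>0$ and $\mu(T\ge y)>0$.

Now choose $y>0$ to maximize $y\,\mu(T\ge y)^{\theta+\tau}$, and call the maximum $M$. Since $0<\theta+\tau<1/2$,

$$\epsilon^2\le\mu(T_+^2)\le\int_0^\infty2t\min\{1,(M/t)^{1/(\theta+\tau)}\}\,dt\lesssim M^2.\qquad\square$$

Fix these $y$ and $\delta$, and put

$$U=\{T\ge y\},\qquad\kappa=c_0\,(y\delta^\theta)^{1/\alpha}.$$

The constant $c_0\le1/8$ will be chosen in Section 3.3. Until that choice, implied constants do not depend on it. Note that $\kappa\le4c_0\le1/2$.

Consider nonnegative functions $g_j$ on $V_j$ with $\mu_j(g_j)=1$, and let $\nu_j=g_j\mu_j$. Choose them to maximize

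$$\frac{Z}{H(\nu)},\qquad\text{where } Z=\mu\Big(1_U\prod_jg_j^{1-\kappa}\Big).$$

The maximum exists by compactness. From now on, $g_j$, $\nu$ and $Z$ refer to the maximizer. The choice $g_j=1$ has value $\delta/2$, and $\mu_j(g_j^{1-\kappa})\le1$ by Jensen's inequality. Therefore

$$\delta/2\le Z\le1,\qquad N(\nu)\le H(\nu)^\theta\le(2Z/\delta)^\theta. \tag{6}$$

Define the distribution

$$F=Z^{-1}\,1_U\prod_jg_j^{1-\kappa}\cdot\mu,$$

and let $F_1,\dots,F_r$ be its marginals.

We now express maximality as an inequality for $F$. Regard the 1 in $H$ as a term with index $s=0$, where $\lambda_0=1$ and $f_{j,0}=1$. Let $E_s$ denote expectation over an index $s\ge0$ drawn with probability $\lambda_s\prod_j\nu_j(f_{j,s}^2)^\beta/H(\nu)$. For an index of positive probability, let $\nu_{j,s}$ be the distribution proportional to $f_{j,s}^2\nu_j$.

For a product $h=\prod_jh_j$ of strictly positive functions $h_j$ on $V_j$, put

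$$P(h)=\prod_j\nu_j(h_j),\qquad P_s(h)=\prod_j\nu_{j,s}(h_j),\qquad X_s(h)=\Big(\frac{P_s(h)}{P(h)}\Big)^\beta.$$

Replacing each $g_j$ by $g_jh_j/\nu_j(h_j)$ multiplies $Z$ by $F\big((h/P(h))^{1-\kappa}\big)$ and multiplies $H$ by $E_sX_s(h)$. The first factor cannot exceed the second. Since $x^{1-\kappa}\ge x-\kappa x\ln x$ for $x>0$, it follows that

$$F(h)-P(h)\,E_sX_s(h)\le\kappa\,F\Big(h\ln\frac h{P(h)}\Big). \tag{7}$$

### 3.1 Correlations on boxes

For nonempty $J\subseteq\{1,\dots,r\}$ and functions $\phi_j$ on $V_j$, define the centered correlation

$$\Delta_J(\phi)=F\Big(\prod_{j\in J}\big(\phi_j-\nu_j(\phi_j)\big)\Big).$$

It is linear in each $\phi_j$. We write $\Delta_J(S)$ when the $\phi_j$ are indicators of sets $S_j$.

**Lemma 6.** *For $j\in J$, let $S_j\subseteq V_j$ and $p_j=\max\{\nu_j(S_j),F_j(S_j)\}>0$. If $|J|\ge2$, then*
$$|\Delta_J(S)|\lesssim\kappa\,p_{\min}\ln\frac{2p_{\max}}{p_{\min}}.$$
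*If $J=\{j\}$, then $|F_j(S_j)-\nu_j(S_j)|\lesssim\sqrt\kappa\,p_j^{3/4}$.*

Inequality (7) is one-sided. We make it two-sided by applying it to product functions that sum to 1, namely the leaf probabilities of a short communication protocol. The slack turns out to be a Hellinger-type divergence between transcripts, a quantity familiar from [BJKS04].

*Proof.* Relabel so that $J=\{1,\dots,q\}$ and $p_1\le\dots\le p_q$. Put $a_j=p_j/p_q$ if $q\ge2$, and $a_1=p_1$ if $q=1$. In both cases,

$$p_j\le a_j\le1,\qquad a_1\le a_j,\qquad a_1p_j\le p_1.$$

Let $\Lambda=\ln(2/a_1)$ and $\rho=\kappa p_1\Lambda$. Define

$$h_j^+=\frac{a_j+1_{S_j}}4,\qquad h_j^-=\frac{a_j}4,\qquad h_j^0=1-h_j^+-h_j^-\ge\frac14.$$

In the protocol, players $1,\dots,q$ speak in turn. Player $j$ announces $\sigma_j\in\{+,-,0\}$ with probability $h_j^{\sigma_j}(i_j)$. The protocol ends at the first 0, or after player $q$. For a transcript $\sigma=(\sigma_1,\dots,\sigma_t)$, let $h^\sigma=\prod_{j\le t}h_j^{\sigma_j}$. There are fewer than $2^{r+1}$ transcripts, and $\sum_\sigma h^\sigma=1$.

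We first bound the right side of (7). The function $\ln\big(h_j^{\sigma_j}/\nu_j(h_j^{\sigma_j})\big)$ equals 0 if $\sigma_j=-$. It is at most $\Lambda1_{S_j}$ if $\sigma_j=+$, and at most $\ln(1+\nu_j(S_j))\le p_j$ if $\sigma_j=0$. So

$$F\Big(h^\sigma\ln\frac{h^\sigma}{P(h^\sigma)}\Big)\le\sum_{j\le t}F\big(h^\sigma(\Lambda1_{S_j}+p_j)\big).$$

The term $j=1$ is at most $(\Lambda+1)p_1$, because $h^\sigma\le1$. If $t\ge2$, then $h^\sigma\le a_1+1_{S_1}$, so each other term is at most $(\Lambda+1)(a_1p_j+p_1)\le2(\Lambda+1)p_1$. Thus (7) gives

$$d_\sigma:=F(h^\sigma)-P(h^\sigma)E_sX_s(h^\sigma)\le C\rho.$$

Let $\psi(x)=1-\beta+\beta x^{1/\beta}-x$ for $x\ge0$. This function is convex, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)>0$. Hence

$$\psi(x)\gtrsim\min\{|x-1|,|x-1|^2\}.$$

Each of $F(h^\sigma)$, $P(h^\sigma)$ and $P_s(h^\sigma)$ sums to 1 over $\sigma$. Therefore

$$\sum_\sigma d_\sigma=\sum_\sigma P(h^\sigma)\,E_s\psi\big(X_s(h^\sigma)\big)\ge0.$$

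There are boundedly many $d_\sigma$, each is at most $C\rho$, and their sum is nonnegative. It follows that, for every $\sigma$,

$$|d_\sigma|\lesssim\rho,\qquad P(h^\sigma)\,E_s\psi\big(X_s(h^\sigma)\big)\lesssim\rho.$$

Now consider only the transcripts $\sigma\in\{+,-\}^q$. They have $P(h^\sigma)\ge4^{-q}a$, where $a=\prod_ja_j$. Let $R_s$ be the maximum of $|X_s(h^\sigma)-1|$ over these transcripts. Then

$$\Big|\frac{F(h^\sigma)}{P(h^\sigma)}-E_sX_s(h^\sigma)\Big|\lesssim\frac\rho a,\qquad E_s\min\{R_s,R_s^2\}\lesssim\frac\rho a. \tag{8}$$

Since $h_j^-$ is constant, we have $X_s(h^\sigma)=\prod_{j:\sigma_j=+}x_{j,s}$, where $x_{j,s}=\big(\nu_{j,s}(h_j^+)/\nu_j(h_j^+)\big)^\beta$. Writing $\mathrm{sgn}\,\sigma$ for the product of the signs in $\sigma$, we obtain

$$\sum_\sigma\mathrm{sgn}\,\sigma\,\frac{F(h^\sigma)}{P(h^\sigma)}=\frac{\Delta_J(S)}{\prod_j(a_j+\nu_j(S_j))},\qquad\sum_\sigma\mathrm{sgn}\,\sigma\;X_s(h^\sigma)=\prod_j(x_{j,s}-1).$$

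As $\nu_j(S_j)\le a_j$, the first part of (8) gives

$$|\Delta_J(S)|\lesssim\rho+a\,E_s\prod_j|x_{j,s}-1|.$$

The last product is at most $R_s^q$, because each $x_{j,s}$ is one of the numbers $X_s(h^\sigma)$. It is also at most $2^qR_s$, by its expression as an alternating sum.

If $q\ge2$, the product is therefore $\lesssim\min\{R_s,R_s^2\}$, and (8) gives $|\Delta_J(S)|\lesssim\rho$. This is the first assertion.

If $q=1$, then $\rho/a=\kappa\Lambda$. By (8) and Cauchy–Schwarz, $E_sR_s\lesssim\kappa\Lambda+\sqrt{\kappa\Lambda}$. Hence $|\Delta_J(S)|\lesssim\sqrt\kappa\,p_1\ln(2/p_1)\lesssim\sqrt\kappa\,p_1^{3/4}$. $\square$

### 3.2 From boxes to vectors

We discard a small set of indices in each coordinate. Let

$$G_j=\big\{i\in V_j:\ g_j(i)\ge2^{-1/\kappa},\ \ \tfrac12\nu_j(i)\le F_j(i)\le2\nu_j(i)\big\}.$$

**Lemma 7.** *The sets $G_j$ have the following properties.*

*(i) $F_j(V_j\setminus G_j)\lesssim\sqrt\kappa$.*

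*(ii) $F_j(i)/\mu_j(i)\le2(4/\delta)^{1/\kappa}$ for $i\in G_j$.*

*(iii) If $|J|\ge2$, $S_j\subseteq G_j$ and $v_j=\nu_j(S_j)>0$ for $j\in J$, then*
$$|\Delta_J(S)|\lesssim\min\Big\{\kappa\,v_{\min}\ln\frac{2v_{\max}}{v_{\min}},\ \ Z^{-1}\prod_{j\in J}v_j\Big\}.$$

*Proof.* By Lemma 6, $|F_j(S)-\nu_j(S)|\lesssim\sqrt\kappa$ for every $S\subseteq V_j$. The sets $\{F_j<\nu_j/2\}$ and $\{F_j>2\nu_j\}$ both satisfy $F_j(S)\le2|F_j(S)-\nu_j(S)|$. The set $\{g_j<2^{-1/\kappa}\}$ has $\nu_j$-measure at most $2^{-1/\kappa}\le\kappa$. This proves (i).

Drop the factor $1_U$ from the definition of $F$, and sum out the coordinates outside a set $I$. This shows that the marginal of $F$ on $I$ is pointwise at most

$$Z^{-1}\prod_{j\in I}g_j^{1-\kappa}\mu_j. \tag{9}$$

For $i\in G_j$, we get $\nu_j(i)/2\le F_j(i)\le Z^{-1}g_j(i)^{-\kappa}\nu_j(i)$. Thus $g_j(i)^\kappa\le2/Z\le4/\delta$. Since $F_j(i)/\mu_j(i)\le2g_j(i)$, (ii) follows.

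The first bound in (iii) follows from Lemma 6, because $v_j\le p_j\le2v_j$. For the second, note that $g_j^{-\kappa}\le2$ on $G_j$. So (9) gives $F(\prod_{j\in I}1_{S_j})\le Z^{-1}\prod_{j\in I}2v_j$ for every $I\subseteq J$. Now expand the product defining $\Delta_J(S)$. $\square$

The two bounds in (iii) determine the exponent in our theorems. For $r$ sets of equal measure $v$, they meet when $v^{r-1}$ is about $\kappa Z$. At that point the correlation of the normalized indicators is about

$$\eta:=\kappa^\alpha Z^{\alpha-1}.$$

We show that this bound holds for all vectors supported on the $G_j$. Passing from sets to vectors by dyadic decomposition usually loses a logarithm (see [BL06]). Here it does not, because (iii) improves when the sets have different measures.

**Lemma 8.** *If each $\phi_j$ is supported on $G_j$, then*
$$\Big|F\Big(\prod_{j=1}^r\phi_j\Big)-\prod_{j=1}^rF_j(\phi_j)\Big|\lesssim\eta\prod_{j=1}^r\nu_j(\phi_j^2)^{1/2}.$$

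*Proof.* By splitting into positive and negative parts and rescaling, we may assume that $\phi_j\ge0$ and $\nu_j(\phi_j^2)=1$. Write $\phi_j=\int_0^\infty1_{\{\phi_j>t\}}\,dt$. For an integer $m\ge0$, let $\ell_{j,m}$ be the length of the interval of $t\ge0$ on which

$$2^{-m-1}<\nu_j(\phi_j>t)\le2^{-m}.$$

Put $b_{j,m}=2^{-m/2}\ell_{j,m}$. Then

$$1=\int_0^\infty2t\,\nu_j(\phi_j>t)\,dt\ge\sum_m2^{-m-1}\ell_{j,m}^2,$$

so $\sum_mb_{j,m}^2\le2$.

Let $|J|=q\ge2$, and consider level sets $S_j$ at scales $(m_j)_{j\in J}$. Let $\bar m$ be the mean of the $m_j$, and let $d=\max m_j-\min m_j$. Since $\max m_j\ge\bar m+d/q$, Lemma 7(iii) gives

$$|\Delta_J(S)|\lesssim\min\big\{\kappa\,2^{-\bar m}2^{-d/(2r)},\ Z^{-1}2^{-q\bar m}\big\}.$$

Take the geometric mean of these bounds with weights $\alpha_q=q/(2q-2)$ and $1-\alpha_q$. We have $\alpha_q+q(1-\alpha_q)=q/2$. Also $1/2<\alpha\le\alpha_q\le1$ and $\kappa Z\le1$. Therefore

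$$|\Delta_J(S)|\lesssim\eta\,2^{-q\bar m/2}\,2^{-d/(4r)}.$$

Integrating over the levels gives

$$|\Delta_J(\phi)|\lesssim\eta\sum_{(m_j)}2^{-d/(4r)}\prod_{j\in J}b_{j,m_j}.$$

Fix the differences between the $m_j$. The remaining one-parameter sum of $\prod_jb_{j,m_j}$ is at most $2^{q/2}$, by Cauchy–Schwarz on two factors and the bound $b_{j,m}\le\sqrt2$ on the others. At most $(2d+1)^{r-1}$ choices of the differences have a given value of $d$. So the whole sum is bounded, and $|\Delta_J(\phi)|\lesssim\eta$.

For a single coordinate, Lemma 6 gives

$$|\Delta_{\{j\}}(\phi)|\lesssim\sqrt\kappa\sum_m2^{-m/4}b_{j,m}\lesssim\sqrt\kappa.$$

Finally, expand each $\phi_j$ about $\nu_j(\phi_j)$. The terms with $|J|\le1$ cancel, leaving

$$F\Big(\prod_j\phi_j\Big)-\prod_jF_j(\phi_j)=\sum_{|J|\ge2}\Big(\Delta_J(\phi)-\prod_{j\in J}\Delta_{\{j\}}(\phi)\Big)\prod_{j\notin J}\nu_j(\phi_j).$$

Each term has absolute value $\lesssim\eta+\kappa$, and $\kappa\le\eta$. $\square$

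### 3.3 Completing the proof

*Proof (of Theorem 3).* Let $G=G_1\times\dots\times G_r$ and $F'=F_1\times\dots\times F_r$. Apply Lemma 8 to $\phi_j=f_{j,s}1_{G_j}$ and sum over $s\ge1$ with weights $\lambda_s$. Using (6), and then $\alpha-1+\theta\ge0$ and $Z\le1$, we get

$$|F(T1_G)-F'(T1_G)|\lesssim\eta N(\nu)\lesssim\kappa^\alpha Z^{\alpha-1+\theta}\delta^{-\theta}\le\kappa^\alpha\delta^{-\theta}=c_0^\alpha\,y.$$

Choose $c_0$ small enough that the left side is at most $y/4$ and that Lemma 7(i) gives $F(G)\ge1/2$. Since $F$ is supported on $U$, we have $F(T1_G)\ge y/2$. Hence $F'(T1_G)\ge y/4$.

Apply (4) with $h_j=1_{G_j}F_j/\mu_j$. By Lemma 7(ii),

$$\mathrm{val}_+(Y)\ge2^{-r-2}\,y\,\exp\Big(-\frac r\kappa\ln\frac4\delta\Big).$$

Lemma 5 gives $y\gtrsim\epsilon$ and

$$\frac1\kappa\ln\frac4\delta\lesssim\epsilon^{-1/\alpha}\,\delta^{\tau/\alpha}\ln\frac4\delta\lesssim\epsilon^{-1/\alpha}.$$

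Since $\epsilon\le\|Y\|_F\le1$ and $1/\alpha=2-2/r$, the theorem follows. $\square$

### 3.4 Finding the decomposition

For fixed $\epsilon$, the problem reduces to one of constant size. We work with real arithmetic and use the singular value decomposition as a primitive. Assume $\|A\|_F=1$.

Unfold $A$ into a matrix $A_j$ with rows indexed by $V_j$. Let the columns of $O_j$ be its left singular vectors with singular value at least $\epsilon$. There are $d\le\epsilon^{-2}$ of them. Group the nonzero rows $o_i$ of $O_j$ by direction, using an $\epsilon^2$-net of the unit sphere of $\mathbb R^d$. For each group, form the unit vector supported on that group with entries proportional to $|o_i|$. These vectors are nonnegative and orthonormal. Let $Q_j$ be the orthogonal projection onto their span.

Rounding the direction of each row to its net point changes $O_j$ by at most $\epsilon^2\sqrt d\le\epsilon$ in Frobenius norm, and puts its columns in the range of $Q_j$. Hence $\|(I-Q_j)A_j\|_2\le2\epsilon$. Applying all $r$ projections therefore changes $A$ by at most $2r\epsilon$ in spectral norm.

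In the new bases, the projected tensor is nonnegative, has Frobenius norm at most 1, and has size depending only on $\epsilon$. Theorem 1 applies to it. Exhaustive search over a fine grid finds a decomposition with error at most $2\epsilon$, with spectral norms estimated on a net. The terms remain nonnegative in the original coordinates. Rescaling $\epsilon$ by $2r+2$ gives the decomposition of Theorem 1, in time polynomial in the size of $A$.

## 4 Disjointness tensors

In this section we prove the lower bound. We exhibit a tensor $Y$ of small nuclear norm which correlates with $A$, but has at most exponentially small positive correlation with any nonnegative rank-1 tensor.

*Proof (of Theorem 2).* Let $\ell\ge2$ be an integer, and put $m=\ell^r$ and $p=1/\ell$. The vertex set is $V=\{1,\dots,\ell\}^m$, of size $n$. Let $e_s$ be the indicator vector of the vertices whose $s$-th coordinate is 1. Define

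$$M=\sum_{s=1}^me_s^{\otimes r},\qquad A=1_{\{M=0\}},\qquad Y=n^{-r/2}\big(b\,\mathbf 1^{\otimes r}-M\big),$$

where $b=2^{-r-1}$. The tensor $A$ is symmetric, and its density is $(1-1/m)^m\ge1/4$. Since $|e_s|=\sqrt{pn}$,

$$\langle Y,A\rangle\ge\frac b4\,n^{r/2},\qquad\|Y\|_*\le b+mp^{r/2}\le2\sqrt m. \tag{10}$$

We claim that

$$\mathrm{val}_+(Y)\le b\,e^{-mp/(32r)}. \tag{11}$$

Let $x^{(1)},\dots,x^{(r)}$ be nonnegative unit vectors. Write $x^{(j)}=t_j\sqrt n\,\nu_j$, where $\nu_j$ is a probability distribution and $0<t_j\le1$. Then

$$Y(x^{(1)},\dots,x^{(r)})=\Big(b-\sum_s\prod_j\nu_j(e_s)\Big)\prod_jt_j.$$

If some $t_j<e^{-mp/(32r)}$, this is at most the right side of (11). Suppose instead that every $t_j\ge e^{-mp/(32r)}$. By Jensen's inequality, the relative entropy of $\nu_j$ with respect to the uniform distribution is at most

$$\ln\Big(n\sum_i\nu_j(i)^2\Big)=\ln t_j^{-2}\le\frac{mp}{16r}.$$

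Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. A coordinate with $\nu_j(e_s)<p/2$ contributes at least $(p-\nu_j(e_s))^2/(2p)\ge p/8$. So each $j$ has at most $m/(2r)$ such coordinates. At least $m/2$ coordinates therefore have $\nu_j(e_s)\ge p/2$ for all $j$, and

$$\sum_s\prod_j\nu_j(e_s)\ge\frac m2\Big(\frac p2\Big)^r=b.$$

In this case $Y(x^{(1)},\dots,x^{(r)})\le0$. This proves (11).

Now let $B=B_1+\dots+B_k$ satisfy (1), with nonnegative rank-1 terms and $\epsilon\le1$. Since $\|A\|_F\le n^{r/2}$, we have $\|B\|_2\le2n^{r/2}$. Evaluating $B$ at the normalized nonnegative factors of $B_t$ shows that $\|B_t\|_F\le\|B\|_2$. By (10) and (11),

$$\frac b4-2\epsilon\sqrt m\le n^{-r/2}\langle Y,B\rangle\le2kb\,e^{-mp/(32r)}.$$

Choose $\ell=\lfloor(b/(16\epsilon))^{2/r}\rfloor$. The left side is then at least $b/8$, and so

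$$k\ge\frac1{16}\exp\Big(\frac{\ell^{r-1}}{32r}\Big).$$

For small enough $\epsilon$, we have $\ell\ge2$ and this is at least $\exp(c\epsilon^{-2+2/r})$. $\square$

The tensor $Y/(2\sqrt m)$ also shows that Theorem 3 is optimal up to the value of $C$.

## 5 Core-dense hypergraphs

The upper bound of Corollary 4 uses the scaling by node weights from [FKKV05]. For the lower bound, we place a heavy disjointness tensor on a small set of vertices.

*Proof (of Corollary 4).* Define

$$\tilde A_{i_1,\dots,i_r}=\frac{A_{i_1,\dots,i_r}}{W\prod_j\sqrt{\pi(i_j)}}.$$

Then $\|\tilde A\|_F^2$ is $2^r$ times the core-strength of $A$, and

$$A(y^{(1)},\dots,y^{(r)})=W\tilde A(\sqrt\pi\,y^{(1)},\dots,\sqrt\pi\,y^{(r)}).$$

Apply Theorem 1 to $\tilde A$ with accuracy $\epsilon/\sqrt{2^r\gamma}$ and undo the scaling. The terms remain nonnegative and of rank 1, and (2) follows.

Now let $r\ge3$. Let $A_0$ be a tensor from Theorem 2 on a set $V_0$ of $n_0$ vertices, with accuracy to be chosen below. For an integer $t\ge1$, add a set $V_1$ of $n_1=tn_0$ new vertices. Let $A$ equal $t^{r-1}A_0$ on $V_0^r$, equal 1 on $V_1^r$, and vanish elsewhere.

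All node weights are at most $n_1^{r-1}$, and $n_1^r\le W\le2n_1^r$. So $\bar D\ge n_1^{r-1}/2$, and $\pi(i)\le1/n_1$ for every $i$. The core-strength is at most

$$C\,n_1^{-r}\|A\|_F^2\le C(1+t^{r-2}).$$

For $\gamma$ larger than a constant, choose $t$ maximal such that this bound is at most $\gamma$. Then $t^{r-2}\gtrsim\gamma$, and the choice does not depend on $A_0$.

Suppose that $B$ is a sum of $k$ nonnegative rank-1 tensors and satisfies (2). Let $B_0$ be its restriction to $V_0^r$. Using vectors supported on $V_0$, we get $\|t^{r-1}A_0-B_0\|_2\le2\epsilon n_1^{r/2}$. Since $\|A_0\|_F\ge n_0^{r/2}/2$,

$$\|A_0-t^{1-r}B_0\|_2\le4\epsilon\,t^{1-r/2}\|A_0\|_F.$$

Take $A_0$ to be the tensor of Theorem 2 for accuracy $4\epsilon t^{1-r/2}\lesssim\epsilon/\sqrt\gamma$. This is at most $\epsilon_0$ when $\gamma$ is large enough. We conclude that $k\ge\exp(c(\gamma/\epsilon^2)^{1-1/r})$. $\square$
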